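# THE MINIMUM TIME FUNCTION OF A LINEAR SYSTEM WITH A COLLECTION OF POLYTOPES, AND THE ENVELOPE PROBLEM OF DAVENPORT AND SCHINZEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many constant controls must be concatenated to compute the minimum time function of $\dot y=Ay+u$ in $\mathbb R^n$, when $u$ ranges over a union of polytopes with $m$ vertices in all. For a fixed matrix $A$ whose minimal polynomial has degree at least five, and for a bounded horizon, the worst case is $m\,2^{\Theta(\alpha(m))}$, where $\alpha$ is the inverse Ackermann function. The upper bound holds for every $A$, and it does not depend on the horizon if the spectrum is real. It follows from our main theorem: the lower envelope of $m$ functions in a Chebyshev space of dimension $s+1$, for instance of $m$ polynomials of degree at most $s$, has at most $m\,2^{c(s)\alpha(m)}$ pieces. For every $s\ge6$ this is asymptotically smaller than the Davenport–Schinzel bound. For polynomials with $s\ge4$ it is optimal up to the constant in the exponent.

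**Mathematics Subject Classification.** 49J30, 49N05, 41A50, 52C45.

*Keywords and phrases:* Minimum time function, nonconvex control sets, switchings, lower envelopes, Chebyshev spaces, Davenport–Schinzel sequences.

## 1. Introduction

Let $A$ be a real $n\times n$ matrix, let $\Omega\subset\mathbb R^n$ be nonempty, and let $U_1,\dots,U_l$ be convex polytopes in $\mathbb R^n$, single points being allowed. Write $\mathbb U$ for their union and $U$ for the set of all their vertices. The minimum time function of the system

$$\dot y(t)\in Ay(t)+\mathbb U\quad\text{a.e. }t>0,\qquad y(0)=x,\tag{1.1}$$

is

$$\mathcal T(x):=\inf\{t\ge0:\ y(t)\in\Omega\text{ for some solution }y\text{ of (1.1)}\}.$$

A *zigzag with $N$ legs* is a solution obtained by applying $N$ constant controls from $U$ one after another. We put

$$T_N(x):=\inf\{t\ge0:\ y(t)\in\Omega\text{ for some zigzag }y\text{ from }x\text{ with at most }N\text{ legs}\}.$$

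Thus $T_N\ge\mathcal T$, and $T_N$ is the value of a finite-dimensional problem.

For $A=0$ and pairwise disjoint closed convex sets, Nguyen and Qin ([12], Thm. 3.1) showed that $\mathcal T$ can be computed by using each set $U_i$ only once. They based their minimal time function associated with a collection of sets on this formula, and they proposed the study of linear systems with nonconvex control sets.

When $A\ne0$, a set may have to be used again. Consider $\dddot z=u$ with $U_1=\{1\}$ and $U_2=\{-1\}$. The controls $1,-1,1$, applied for times $1,2,1$, move the point from rest at $z=-2$ to rest at $z=0$. Two legs cannot do this: if the final acceleration vanishes, they have equal durations, and the final velocity is then nonzero. So the first question about (1.1) is how large $N$ must be for $T_N=\mathcal T$.

For a parallelepiped in general position and a matrix with real spectrum, Feldbaum's theorem gives the answer (see [14], Chap. III). We refer to [15] for controls in a ball and to [6] for scalar controls and long horizons. For a general set of $m$ vertices, the maximum principle leads to the lower envelope of the $m$ functions $t\mapsto\langle p,e^{-tA}u\rangle$, $u\in U$. These all solve one linear differential equation.

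Counting the pieces of such an envelope is the problem for which Davenport and Schinzel [7] introduced their sequences. If any two of the functions agree at no more than $s$ points, there are at most $\lambda_s(m)$ pieces, where $\lambda_s(m)$ is the maximal length of a Davenport–Schinzel sequence of order $s$ on $m$ letters. By the work of Hart and Sharir [8], Agarwal, Sharir and Shor [2], Nivasch [10] and Pettie [13], the functions $\lambda_3,\lambda_4,\lambda_5$ have the orders $m\alpha(m)$, $m2^{\alpha(m)}$, $m\alpha(m)2^{\alpha(m)}$, and

$$\lambda_s(m)=m\,2^{(1+o(1))\alpha(m)^t/t!},\qquad t=\lfloor (s-2)/2\rfloor,\quad s\ge6.\tag{1.2}$$

These results settle the combinatorial problem. They do not say whether solutions of a differential equation, or polynomials, can produce such long sequences. Wiernik and Sharir [17] attained the order $m\alpha(m)$ with segments, and Shor did so with quartic polynomials (see [1, 16]). Whether sequences of higher order have a natural geometric realization is asked in [1]. Geometric obstructions in a related problem of order three were found in [11].

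The main goal of this paper is to show that linearity of the space of functions changes the answer. We prove in Theorem 3.1 that $m\ge3$ functions in any Chebyshev space of dimension $s+1$ have a lower envelope with at most

$$m\,2^{c(s)\alpha(m)}\tag{1.3}$$

pieces. For $s\le5$ this follows from the results above. For every $s\ge6$ it replaces the power $\alpha(m)^t$ in (1.2) by the first power. A construction with quartics shows that (1.3) is optimal up to $c(s)$ for polynomials with $s\ge4$, and for every equation of order at least five with constant coefficients and real characteristic roots. We do not determine the best $c(s)$.

For (1.1) with $|U|\le m$, it follows that $T_N(x)=\mathcal T(x)$ as soon as

$$N\ge(1+\omega\mathcal T(x))\,m\,2^{c'(n)\alpha(m)},$$

where $\omega$ is the largest imaginary part of an eigenvalue of $A$. If the minimal polynomial of $A$ has degree at least five, a constant times $m2^{\alpha(m)}$ legs may be needed.

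The proof of (1.3) measures how closely two functions touch on an interval by counting sign changes in a Bernstein-type basis. Its new ingredient is a merging property: if sufficiently many families touch to a given odd order on disjoint intervals, and share a member that reaches the envelope in each interval, then they can be regrouped into fewer families without loss of order. The tools around it have known sources. The bases and their variation diminishing property belong to classical total positivity [4, 9]. The use of Ramsey's theorem to obtain rapidly increasing sequences is in the spirit of [3]. The recursion along the Ackermann hierarchy, and the gain of two crossings for functions that appear on both sides of an interval, come from [2, 8, 10]. The lower bound follows the recursive pattern of [2, 17].

The paper is organized as follows. Section 2 contains notation and facts about Chebyshev spaces. Section 3 proves (1.3). Section 4 gives the lower bound and the application to the minimum time function.

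## 2. Preliminaries

We write $\operatorname{co}S$ for the convex hull of $S$, and $f^{(j)}$ for the $j$-th iterate of a map $f$. As in [5], put

$$E_0(x)=x+1,\qquad E_k(x)=E_{k-1}^{(x+1)}(x),\qquad \alpha(m)=\min\{k:\ E_k(1)\ge m\}.$$

Then $E_1(x)=2x+1$ and $E_2(x)=2^{x+1}(x+1)-1$, and $\alpha(m)\ge1$ for $m\ge3$. The other usual definitions of $\alpha$ differ from this one by a bounded amount.

We use Ramsey's theorem in the following form. If the $j$-element subsets of a sufficiently large finite set are colored with a given number of colors, then some subset of prescribed size is *homogeneous*, that is, all its $j$-element subsets have the same color.

A *Chebyshev space* of dimension $s+1$ on an interval $I$, bounded or not, is an $(s+1)$-dimensional space $V$ of continuous real functions whose nonzero members have at most $s$ zeros in $I$. We always take $s\ge1$. Any $s$ distinct points are the zeros of a member of $V$, unique up to a factor. This member changes sign exactly at those points, because the collocation determinant of a basis has constant sign on increasing $(s+1)$-tuples.

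**Example 2.1.** Consider a real linear homogeneous equation with constant coefficients, and let $\omega$ be the largest imaginary part of a characteristic root. Its solutions form a Chebyshev space on each interval of length less than $\pi/\omega$, and on $\mathbb R$ if $\omega=0$. Indeed, on such an interval each irreducible quadratic factor of the operator has a solution without zeros. The operator is therefore a product of real first-order operators, and Rolle's theorem applies.

Let $F\subset V$ be finite. A *sample* is a sequence $x_1<\dots<x_N$ in $I$ such that at each $x_i$ one member of $F$, the *owner* of $x_i$, is strictly smaller than all the others, and consecutive points have different owners. The largest length of a sample is denoted by $e(F,I)$. It is the number of pieces of the lower envelope of $F$.

Let $J\subset I$ be finite with $|J|\ge s+1$. For $0\le k\le s$, choose $B^J_k\in V$ vanishing at the first $k$ and the last $s-k$ points of $J$, and positive at its other points. Evaluation at the first $s+1$ points shows that these functions form a basis. We write

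$$h=\sum_{k=0}^s c^J_k(h)B^J_k,\qquad c^J(h)=(c^J_0(h),\dots,c^J_s(h)).$$

Evaluation at the two ends gives

$$c_0^J(h)=\frac{h(\min J)}{B_0^J(\min J)},\qquad c_s^J(h)=\frac{h(\max J)}{B_s^J(\max J)}.\tag{2.1}$$

A sequence is *alternating* if its terms are nonzero and consecutive terms have opposite signs.

**Lemma 2.2.** *Let $J\subset Y\subset I$ be finite, with $|J|\ge s+1$.*

*(i) For every alternating subsequence of $c^J(h)$, the sequence $c^Y(h)$ has a subsequence with the same length and signs.*

*(ii) Write $c^J_i=\sum_kW_{ik}c^Y_k$. If $Y$ has at least $s$ points on each side of $J$, then all $W_{ik}$ are positive, and for $k<l$*

$$\frac{B^Y_l}{B^Y_k}(\min J)=\frac{W_{0l}}{W_{0k}}\le\frac{W_{1l}}{W_{1k}}\le\dots\le\frac{W_{sl}}{W_{sk}}=\frac{B^Y_l}{B^Y_k}(\max J).\tag{2.2}$$

*Proof.* (i) It suffices to treat $J=Y\setminus\{y\}$. If $B^Y_k(y)\ne0$, then $B_k^Y$ is a positive multiple of $B^J_k$.

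If $y$ is among the first $k$ points of $Y$, then $B^Y_k$ vanishes at the first $k-1$ and the last $s-k$ points of $J$. Hence it is a combination of $B^J_{k-1}$ and $B^J_k$. Evaluating at the first and the last of the remaining points of $J$ shows that both coefficients are positive. Likewise, if $y$ is among the last $s-k$ points, then $B^Y_k$ is a positive combination of $B^J_k$ and $B^J_{k+1}$.

As $k$ increases, the index sets involved are first of the form $\{k,k+1\}$, then $\{k\}$, then $\{k-1,k\}$. The middle form does occur. So $c^J(h)$ is obtained from $c^Y(h)$ by repeating entries, multiplying entries by positive numbers, and replacing adjacent entries by their sum. None of these operations creates a new alternating pattern.

(ii) Pass from $Y$ to $J$ by deleting the points to the left of $J$ from the left, the points to the right of $J$ from the right, and then the rest. Follow the indices that occur in the expansion of $B_k^Y$. No deletion removes an index. Deleting the first point adds $j-1$ to each index $j\ge1$, and deleting the last point adds $j+1$ to each index $j<s$. Hence all $W_{ik}>0$.

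The equalities in (2.2) follow from (2.1). Suppose that $W_{il}/W_{ik}>\theta>W_{i'l}/W_{i'k}$ with $i<i'$. Then $h=B^Y_l-\theta B^Y_k$ has the pattern $(+,-)$ in $c^J(h)$ but not in $c^Y(h)$. This contradicts (i). □

For a nondegenerate interval $I'\subset I$, let $v(h,I')$ be the largest number of sign changes in $c^J(h)$, zeros being ignored, over all finite $J\subset I'$ with $|J|\ge s+1$. Clearly $v(h,I')\le s$, and $v$ is nondecreasing in $I'$. By (2.1), $v(h,I')\ge1$ if $h$ takes both signs on $I'$.

A set $S\subset V$ has *contact $\rho$ on $I'$* if $v(f-g,I')\ge\rho$ for all distinct $f,g\in S$.

**Lemma 2.3.** *Let $I'\subset I''\subset I$ be intervals. If $h$ takes both signs in $I''$ to the left of $I'$, and also to the right of $I'$, then $v(h,I'')\ge v(h,I')+2$.*

*Proof.* Take $J\subset I'$ and an alternating subsequence of $c^J(h)$ of length $v(h,I')+1$. Choose $y\in I''$ to the left of $I'$ with $h(y)$ opposite in sign to its first term. Choose $y'\in I''$ to the right of $I'$ with $h(y')$ opposite in sign to its last term. By Lemma 2.2(i), the pattern occurs in $c^{J\cup\{y,y'\}}(h)$. By (2.1), it extends there at both ends. □

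## 3. Lower envelopes in a Chebyshev space

We begin with the main result.

**Theorem 3.1.** *For every $s\ge1$ there is a constant $c(s)$ with the following property. If $V$ is a Chebyshev space of dimension $s+1$ on $I$, $m\ge3$, and $F\subset V$ has at most $m$ members, then*

$$e(F,I)\le m\,2^{c(s)\alpha(m)}.$$

The proof occupies this section. No constant depends on $V$ or $I$. We first select points on which the bases of Section 2 behave in a regular way.

**Lemma 3.2.** *For every $R$ there is $R'=R'(R,s)$ such that any $R'$ points of $I$ contain a set*

$$Y=\{a_1<\dots<a_s<y_1<\dots<y_R<b_1<\dots<b_s\}$$

*with the following properties. Here $\tau_k=B^Y_k/B^Y_{k-1}$, and $W^J$ is the matrix of Lemma 2.2(ii).*

*(i) $\tau_k(y_{p+1})\ge2\tau_k(y_p)$ for $1\le k\le s$ and $1\le p<R$.*

*(ii) For $0\le i\le s$ and $1\le k\le s$ there is $j\in\{1,\dots,2s\}$ such that*

$$\tau_k(y_{p-1})\le W^J_{ik}/W^J_{i,k-1}<\tau_k(y_{p+1})$$

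*whenever $J\subset\{y_2,\dots,y_{R-1}\}$ has $2s$ points, no two of them consecutive, and $y_p$ is its $j$-th point.*

*Proof.* For $x<x'$ between the $a$'s and the $b$'s, the quotient $\tau_k(x')/\tau_k(x)$ depends only on the $(s+3)$-tuple

$$a_1<\dots<a_k<x<x'<b_k<\dots<b_s.$$

Call an increasing $(s+3)$-tuple *$k$-good* if this quotient is at least $2$.

We claim that every sufficiently large set $X$ contains a $k$-good tuple. Take its first $k-1$ points as $a_1,\dots,a_{k-1}$ and its last $s-k$ points as $b_{k+1},\dots,b_s$. Between the first and the last of the remaining points, $\varphi=B^X_k/B^X_{k-1}$ is strictly increasing. Indeed, it is continuous and positive, it tends to $0$ at the left end, and it is injective by the Chebyshev property. For $a_k<x<x'<b_k$ in that open interval, the quotient equals

$$\frac{\varphi(x')-\varphi(a_k)}{\varphi(x)-\varphi(a_k)}\cdot\frac{\varphi(b_k)-\varphi(x)}{\varphi(b_k)-\varphi(x')},$$

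and both factors exceed $1$. Color a triple according to whether its middle value of $\varphi$ is at most the mean of the outer two. On a homogeneous quadruple, one of the factors is at least $2$. This proves the claim.

Now color each $(s+3)$-tuple by the set of $k$ for which it is $k$-good. By the claim, in a large homogeneous set every tuple is $k$-good for every $k$. This gives (i), with as many $y$'s as we wish. From now on the $a$'s and $b$'s are fixed. Discarding $y$'s preserves (i) and does not change the basis.

For a set of $2s+1$ of the $y$'s and $0\le j\le2s$, let $t$ be its $(j+1)$-th point and let $J$ be the rest. Color the set by the truth values, for all $i,k,j$, of

$$W^J_{ik}/W^J_{i,k-1}<\tau_k(t),$$

and keep $R$ points forming a homogeneous set. By (2.2) and (i), the inequality is false for $j=0$ and true for $j=2s$. So, for each $i,k$, there is a $j$ for which it is true while it is false for $j-1$. Applying this to $J\cup\{y_{p+1}\}$ and $J\cup\{y_{p-1}\}$ gives (ii). □

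The next lemma shows that the coefficients of a function in the basis of $Y$ record where its sign changes come from.

**Lemma 3.3.** *There is an integer $D=D(s)$ with the following property. Let $Y$ be as in Lemma 3.2, let $D+2\le p\le R-D-1$, and let $\rho$ be odd. Suppose that $h\in V$ is positive on $Y$ and that $v(h,[y_p,y_{p+1}])\ge\rho$. Then $(c_k)=c^Y(h)$ has an alternating subsequence of length $\rho+2$ in which any two consecutive indices $k<l$ satisfy*

$$\frac{B^Y_l}{B^Y_k}(y_{p-D})\le\left|\frac{c_k}{c_l}\right|\le\frac{B^Y_l}{B^Y_k}(y_{p+D}).\tag{3.1}$$

*Proof.* Choose an integer $d$ with $2^{d-2}\ge s^2$, and put $L=(s+1)^3$ and $D=Ld+2s$. For $0\le r\le L$, let

$$J_r=\{y_{p+(r-L)d-2u}:1\le u\le s\}\cup\{y_{p+rd+2u}:1\le u\le s\}.$$

The set $J_{r+1}$ is $J_r$ shifted by $d$ places. By Lemma 3.2, this shift multiplies each $W_{ik}/W_{i,k-1}$ by more than $2^{d-2}$. It therefore multiplies each $W_{il}/W_{ik}$, $k<l$, by more than $s^2$.

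Consequently, for each $i$ and each $k<l$ with $c_kc_l\ne0$, the number $|c_l|W^{J_r}_{il}/(|c_k|W^{J_r}_{ik})$ lies in $[1/s,s]$ for at most one $r$. Choose $J=J_r$ for which none of these numbers lies in $[1/s,s]$. In each sum

$$c^J_i(h)=\sum_kW^J_{ik}c_k,$$

one term, with index $k(i)$, then exceeds $s$ times every other term in absolute value. Hence $c^J_i(h)$ has the sign of $c_{k(i)}$. By (2.2), $k(i)$ is nondecreasing in $i$.

The set $J$ has $s$ points on each side of $[y_p,y_{p+1}]$, so adding points of this interval to $J$ does not change its basis. By Lemma 2.2(i), $c^J(h)$ has at least $\rho$ sign changes. Its first and last entries are positive by (2.1). Since $\rho$ is odd, it has at least $\rho+1$ sign changes.

Take an alternating subsequence with indices $i_0<\dots<i_{\rho+1}$. Then $k(i_0)<\dots<k(i_{\rho+1})$, and the corresponding $c_k$ alternate. For $k=k(i_u)$ and $l=k(i_{u+1})$, dominance gives

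$$W^J_{i_u,l}/W^J_{i_u,k}\le|c_k/c_l|\le W^J_{i_{u+1},l}/W^J_{i_{u+1},k}.$$

Now (3.1) follows from (2.2) and Lemma 3.2(i). □

**Proposition 3.4** (Merging). *There is an integer $\mu=\mu(s)\geq 2$ with the following property. Let $\rho$ be odd, and let $I_1<\dots<I_\mu$ be disjoint subintervals of $I$. For each $i$, let $S_i\subset V$ have contact $\rho$ on $I_i$. Suppose that some $\gamma$ belongs to every $S_i$, and that each $I_i$ contains a point $z_i$ at which $\gamma$ is strictly smaller than all other members of $S=\bigcup_jS_j$. Then $S$ is a union of at most $\mu-1$ sets, each having contact $\rho$ on $\operatorname{co}(I_1\cup\dots\cup I_\mu)$.*

*Proof.* Put $\kappa=2^{s+2}+2$, $R=(\kappa+1)(2D+2)$ and $\mu=2R'(R,s)$. Apply Lemma 3.2 to $z_1,z_3,\dots,z_{\mu-1}$. Each interval $[y_p,y_{p+1}]$ then contains a whole interval $I_i$. Select one such $i$ for each of the values $p=j(2D+2)$, $1\le j\le\kappa$. It suffices to cover the $\kappa$ selected sets $S_i$ by $\kappa-1$ sets with the required contact.

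One of these sets is $\{\gamma\}$. Assign every other member $g$ of the selected sets to one selected set that contains it. Lemma 3.3 applies to $g-\gamma$ with the corresponding $p$. Define the *type* of $g$ to be the indices and signs of the alternating subsequence so obtained. There are at most $2^{s+2}$ types. We show that two distinct functions $g,g'$ of one type have contact $\rho$.

If they are assigned to the same set, this is the hypothesis. Otherwise they correspond to values $p<p'$, and $p+D<p'-D$. Let $c=c^Y(g-\gamma)$ and $c'=c^Y(g'-\gamma)$, and let $k_0<\dots<k_{\rho+1}$ be their common indices. By (3.1) and Lemma 3.2(i),

$$|c_{k_u}/c_{k_{u+1}}|<|c'_{k_u}/c'_{k_{u+1}}|.$$

So the positive numbers $\theta_u=c_{k_u}/c'_{k_u}$ increase strictly with $u$. We have

$$c^Y_{k_u}(g-g')=c'_{k_u}(\theta_u-1).$$

Delete the first $u$ with $\theta_u\ge1$, if there is one. The remaining terms alternate, and there are at least $\rho+1$ of them. Thus $c^Y(g-g')$ has at least $\rho$ sign changes. □

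We now turn to the counting argument. Fix $F$ and $m$ as in Theorem 3.1, and a sample. Let $k=\alpha(m)$, and let $q,K\ge2$ be integers to be chosen later.

Cut the sample, from left to right, into maximal runs with at most $q$ distinct owners. Every run but the last has exactly $q$ owners. Between two consecutive sample points the difference of their owners vanishes, so a run has at most $s\binom q2+1\le sq^2$ points. Hence

$$\text{if there are at most }m\text{ runs, the sample has at most }sq^2m\text{ points.}\tag{3.2}$$

Assume from now on that there are more than $m$ runs, and call the first $m$ of them *blocks*.

For each $f\in F$, list the blocks in which $f$ owns a point. Cut the list into consecutive portions of $K$ blocks, discarding fewer than $K$ at the end. A *symbol* is a function $f$ together with one of these portions. It *meets* a set of blocks if its portion intersects that set. Then

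$$\text{the number of symbols is at least }m(q/K-1).\tag{3.3}$$

Of two distinct symbols with the same function, one lies entirely before the other. So they cannot both meet each of two disjoint intervals of blocks.

Take a complete binary tree with levels $1,\dots,E_k(1)$, the leaves having level $1$. Its first $m$ leaves are the blocks, and the others are empty. We identify a node with the set of leaves below it. The *interval* of a node containing a block is the convex hull of its sample points.

A *window of height $j$* is a range of levels $[\ell,E_j(\ell)]$. For $j\ge1$ its *children* are the windows $[\ell_{i-1},\ell_i]$, $1\le i\le\ell+1$, of height $j-1$, where $\ell_i=E_{j-1}^{(i)}(\ell)$. We use only the window $[1,E_k(1)]$ of height $k$ and its descendants.

**Definition 3.5.** In a window of positive height, a node of level $\ell_i$, $i\ge1$, is *branching* for a symbol if the symbol meets at least two of its descendants of level $\ell_{i-1}$. A symbol is *regular* if in no window it has $s+1$ nested branching nodes.

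**Lemma 3.6.** *At most $C_1km$ symbols are not regular, where $C_1=C_1(s)$ is an integer.*

*Proof.* Suppose that a symbol has $s+1$ nested branching nodes in a window starting at $\ell$. Inside the smallest of them, choose a node $Q_0$ of level $\ell$ containing a block. Let $Q_i$ be its ancestor of level $\ell_i$. For $s+1$ values of $i$, the symbol meets the part of $Q_i$ to the left or to the right of $Q_{i-1}$. Record the window, $Q_0$, these values of $i$, and the sides. The record determines $s+1$ disjoint intervals of blocks, all met by the symbol.

Two symbols cannot have the same record. Their functions would be distinct, and their difference would have a zero in each of the $s+1$ intervals.

A branching node can exist only if $2^{\ell-1}<m$, and then there are at most $2^{2-\ell}m$ choices of $Q_0$. At most $k$ windows of positive height start at $\ell$. So the number of records is at most $km\sum_{\ell\ge1}2^{2-\ell}(2\ell+2)^{s+1}$. □

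**Definition 3.7.** A *group of order $\rho$ at a node $Q$* is a nonempty set of regular symbols that meet $Q$ and whose set of functions has contact $\rho$ on the interval of $Q$. Its level is that of $Q$. It is *simple* if its symbols have distinct functions.

For a family $\mathcal G$ of groups, a symbol $\sigma$ and a node $P$, let $\nu(\sigma,\mathcal G,P)$ be the largest number of pairwise disjoint nodes $Q\subset P$ at which some group of $\mathcal G$ contains $\sigma$.

A group can be *lifted* to any ancestor of its node, with the same order. The next proposition raises the order by two, at a cost that is only exponential in the height of the window.

**Proposition 3.8.** *Put $C=(\mu+1)^s(1+s\mu)$. Let $[\ell,\ell']$ be a window of height $j$, and let $\mathcal G$ be a family of groups of odd order $\rho$ with levels in $[\ell,\ell']$. Then there is a family $\mathcal G'$ of simple groups of order $\rho+2$, with levels in $[\ell,\ell']$, such that $|\mathcal G'|\le C^j|\mathcal G|$ and*

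$$\nu(\sigma,\mathcal G,P)\le\max\{2,\ C^j\nu(\sigma,\mathcal G',P)\}\tag{3.4}$$

*for every regular symbol $\sigma$ and every node $P$ of level $\ell'$.*

*Proof.* We use induction on $j$. If $j=0$, then $\ell'=\ell+1$ and the left side of (3.4) is at most $2$, so we take $\mathcal G'=\emptyset$. Let $j\ge1$, and let $[\ell_{i-1},\ell_i]$ be the children of the window. Split $\mathcal G$ into the family $\mathcal G_0$ of groups of level $\ell_0$ and the families $\mathcal G_i$ of groups with levels in $(\ell_{i-1},\ell_i]$.

*Step 1: distributing groups among the children.* We construct families $\mathcal P_i$ of groups of order $\rho$ and level $\ell_i$ with the following property.

(P) If $Q$ has level $\ell_i$ and $\nu(\sigma,\mathcal G,Q)\ge1$, then some group of $\mathcal P_i$ at $Q$ contains $\sigma$.

Start with $\mathcal P_0=\mathcal G_0$. Given $\mathcal P_{i-1}$, call a *packet* any $\mu$ of its groups that have a common symbol and sit at distinct nodes inside one node $Q$ of level $\ell_i$. By Proposition 3.4, with $\gamma$ the function of the common symbol, all symbols of a packet are covered by at most $\mu-1$ groups of order $\rho$ at $Q$.

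Choose a maximal collection of packets no two of which share a group, and let $\mathcal M_i$ be the family of groups in these packets. To form $\mathcal P_i$, replace each chosen packet by its covering groups, and lift the rest of $\mathcal P_{i-1}$ and all of $\mathcal G_i$ to level $\ell_i$. Then (P) holds, and

$$|\mathcal P_i|\le|\mathcal P_{i-1}|-|\mathcal M_i|/\mu+|\mathcal G_i|.$$

Summing gives $\sum_i|\mathcal M_i|\le\mu|\mathcal G|$.

*Step 2: definition of $\mathcal G'$.* Apply the induction hypothesis in the $i$-th child to $\mathcal H_i=\mathcal M_i\cup\mathcal G_i$, and call the result $\mathcal H'_i$.

In addition, take a group of $\mathcal G$ at a node $Q$, and let $P\supset Q$ have level $\ell'$. Keep those of its symbols that meet $P$ both to the left and to the right of $Q$. They have distinct functions. By Lemma 2.3 they form, if there are any, a simple group of order $\rho+2$ at $P$.

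Let $\mathcal G'$ consist of all these additional groups and all the $\mathcal H'_i$. Then

$$|\mathcal G'|\le|\mathcal G|+C^{j-1}(\mu+1)|\mathcal G|\le C^j|\mathcal G|.$$

*Step 3: proof of (3.4).* Fix $\sigma$ and $P$, and write $\nu=\nu(\sigma,\mathcal G,P)$ and $\nu'=\nu(\sigma,\mathcal G',P)$. We may assume that $\nu\ge3$. The middle one of three disjoint nodes then places $\sigma$ in an additional group, so $\nu'\ge1$.

Call $Q\subset P$ *occupied* if $\nu(\sigma,\mathcal G,Q)\ge1$. There are exactly $\nu$ minimal occupied nodes. Form a tree, ordered by inclusion, from these minimal nodes and the occupied nodes of the levels $\ell_i$. It has root $P$ and $\nu$ leaves. Let $\deg Q$ be the number of successors of $Q$ in this tree.

An inner vertex $Q$ has some level $\ell_i$, $i\ge1$. Its successors are occupied nodes of level $\ell_{i-1}$ and minimal occupied nodes with levels in $(\ell_{i-1},\ell_i)$. If $\deg Q\ge2$, then $Q$ is branching for $\sigma$. By regularity, each path down from the root contains at most $s$ such vertices.

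Each successor of the second kind carries a group of $\mathcal G_i$ containing $\sigma$. By (P) and the maximality of the collection of packets, all but at most $\mu-1$ successors of the first kind carry a group of $\mathcal M_i$ containing $\sigma$. Therefore

$$\deg Q\le\mu-1+\nu(\sigma,\mathcal H_i,Q).$$

Call $Q$ *heavy* if $\deg Q\ge\mu+2$. In that case $\nu(\sigma,\mathcal H_i,Q)\ge3$, and the induction hypothesis gives

$$\deg Q\le\mu\,\nu(\sigma,\mathcal H_i,Q)\le\mu C^{j-1}\nu(\sigma,\mathcal G',Q).$$

Sorted by their number of heavy ancestors, the heavy vertices fall into at most $s$ families of pairwise disjoint nodes. Hence

$$\sum_{Q\text{ heavy}}\deg Q\le s\mu C^{j-1}\nu'.$$

Cut all edges from heavy vertices to their successors. This leaves at most $1+s\mu C^{j-1}\nu'$ trees. In each of them a vertex has at most $\mu+1$ successors, and a downward path branches at most $s$ times. So

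$$\nu\le(\mu+1)^s(1+s\mu C^{j-1}\nu')\le C^j\nu'.\qquad\square$$

*Proof of Theorem 3.1.* Choose

$$K=3C^{ks},\qquad q=K(2+C_1k+C^{ks}).$$

At each block, the regular symbols meeting it form a group of order $1$, if there are any. This gives at most $m$ groups, and every regular symbol has $\nu=K$ at the root.

Apply Proposition 3.8 in the window $[1,E_k(1)]$, $s$ times in succession. After $r$ applications there are at most $C^{kr}m$ groups of order $2r+1$, and every regular symbol has $\nu\ge K/C^{kr}\ge3$ at the root. The final groups are simple and their order exceeds $s$, so each consists of one symbol. Every regular symbol belongs to one of them.

By Lemma 3.6, there are thus at most $(C^{ks}+C_1k)m$ symbols. This contradicts (3.3). So there are at most $m$ runs, and (3.2) gives $e(F,I)\le sq^2m\le m2^{c(s)k}$. □

## 4. Sharpness and the minimum time function

We first construct quartic polynomials with a long envelope. We then apply both bounds to (1.1).

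Let $\Gamma$ be the group of maps $(x,y)\mapsto(\pm x+x_0,\ y+\beta x+\gamma)$ of the plane. It acts on functions through their graphs and preserves vertical distances. It preserves the coefficient of $x^2$ in a *quadratic*, by which we mean a polynomial of degree at most two. It also preserves the set $\mathcal Q$ of quartics with positive leading coefficient.

Put $\Pi_R=[-R,R]\times(-\infty,R]$, and call its images under $\Gamma$ *boxes*. A function *clears* a box if its graph misses it. Define

$$M(0,r)=M(k,0)=1,\qquad M(k,r)=2L\,M(k-1,L),\quad\text{where }L=M(k,r-1).$$

**Lemma 4.1.** *Let $k,r\ge0$ and $R,\varepsilon>0$. Let $p_1,\dots,p_r$ be quadratics whose coefficients of $x^2$ are $a_1<\dots<a_r$. Let $H$ be a finite set consisting of members of $\mathcal Q$ and of quadratics whose coefficient of $x^2$ exceeds all the $a_i$.*

*Then there are a finite indexed family $F$ in $\mathcal Q$, a set $\Sigma\subset\Gamma$ of size $M(k,r)$, and distinct members $f_{g,1},\dots,f_{g,r}$ of $F$ attached to each $g\in\Sigma$, such that:*

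*(a) the boxes $g\Pi_R$, $g\in\Sigma$, are pairwise disjoint;*

*(b) $|g^{-1}f_{g,i}-p_i|<\varepsilon$ on $[-R,R]$;*

*(c) each member of $F$ is attached to exactly $2^k$ elements of $\Sigma$ and clears the boxes of all the others;*

*(d) $gh$ clears $g'\Pi_R$ whenever $h\in H$ and $g,g'\in\Sigma$ are distinct.*

*Proof.* If $k=0$ or $r=0$, take $\Sigma=\{\mathrm{id}\}$ and the functions $p_i+\eta x^4$ with $\eta>0$ small. We continue by induction on $k$ and, for fixed $k$, on $r$.

Apply the case $(k,r-1)$ to $p_1,\dots,p_{r-1}$ and $H\cup\{p_r\}$. This gives $F'$ and $\Sigma'=\{g_1,\dots,g_L\}$. Call a function $f$ *$j$-suitable* if $|g_j^{-1}f-p_r|<\varepsilon$ on $[-R,R]$ and $f$ clears $g_i\Pi_R$ for all $i\ne j$. This condition is open under locally uniform convergence. Write $a=a_r$. By (d), the quadratic

$$g_jp_r=ax^2+\beta_jx+\gamma_j$$

is $j$-suitable. Perturb the $\beta_j$ slightly to make them distinct. For large $d$, the quadratic

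$$P_j(x)=ax^2+\beta_j\Big(x+\frac{x^2}{2d}\Big)+\gamma_j$$

is still $j$-suitable. Every $P_j$ is fixed by the involution

$$\iota(x,y)=(-2d-x,\ y+4ad(d+x)),$$

which belongs to $\Gamma$ and preserves $y-ax^2$.

Let $H_1=F'\cup\{g_jh:\ j\le L,\ h\in H\}$ and $H^*=H_1\cup\iota H_1$. For $f\in H_1$ we have $f(x)-ax^2\to\infty$ as $|x|\to\infty$. On the boxes $\iota g_j\Pi_R$, the quantity $y-ax^2$ is bounded above independently of $d$. So we can fix $d$ so large that:

- the $2L$ boxes $g_j\Pi_R$ and $\iota g_j\Pi_R$ are disjoint;
- the members of $H_1$ clear every $\iota g_j\Pi_R$, and hence those of $\iota H_1$ clear every $g_j\Pi_R$;
- each quadratic in $H^*$ has a larger coefficient of $x^2$ than every $P_j$.

Choose $R^*$ so that $\Pi_{R^*}$ contains the $2L$ boxes. Choose $\varepsilon^*$ so that $f$ and $\iota f$ are both $j$-suitable whenever $|f-P_j|<\varepsilon^*$ on $[-R^*,R^*]$. The $P_j$ have distinct coefficients of $x^2$. After ordering them, we may apply the case $(k-1,L)$ to them with $R^*,\varepsilon^*,H^*$. Let $F^*$ and $\Sigma^*$ be the result, with $f^*_{g,j}$ corresponding to $P_j$.

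Let $\Sigma$ consist of the maps $g\iota^eg_j$, where $g\in\Sigma^*$, $e\in\{0,1\}$ and $j\le L$. Let $F$ be the disjoint union of $F^*$ and all the copies $g\iota^eF'$. To $g\iota^eg_j$ attach the functions $g\iota^ef'_{g_j,i}$, $i<r$, and the function $f^*_{g,j}$. Properties (a) and (b) follow at once.

A member of $F^*$ is now attached $2\cdot2^{k-1}$ times. It clears the other boxes by suitability and by (c) for $F^*$.

A member of $g\iota^eF'$ is attached $2^k$ times. It clears the remaining boxes with the same $g$ and $e$ by (c) for $F'$. It clears those with the same $g$ and the other $e$ by the choice of $d$. It clears those with another $g$ by (d) for $H^*$. This proves (c). The same three cases prove (d), with (d) for $\Sigma'$ used in the first. □

**Proposition 4.2.** *For every $m\ge1$ there is a set $F$ of at most $m$ quartic polynomials with $e(F,\mathbb R)\ge m\,2^{\alpha(m)-5}$.*

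*Proof.* If $\alpha(m)\le3$, take $m$ translates of $x^4$. Otherwise put $k=\alpha(m)-3$.

Let $\phi_j(L)=2L\,M(j,L)$, so that $M(j,r)=\phi_{j-1}^{(r)}(1)$ for $j\ge1$. We claim that $\phi_j\le E_{j+2}$. This is clear for $j=0$. For $j\ge1$, put $y=E_{j+1}^{(L)}(L)$. By induction,

$$\phi_j(L)\le2y^2\le E_2(y)\le E_{j+1}(y)=E_{j+2}(L).$$

It follows that $M:=M(k,2)\le E_{k+2}(1)<m$.

Apply Lemma 4.1 with $p_1=0$, $p_2=x^2-1$, $R=2$, $\varepsilon=1/2$ and $H=\emptyset$. By (c), the family has $m_0=2^{1-k}M\le m$ members. In each of the $M$ boxes, the abscissas corresponding to $x=0$ and $x=2$ have different owners. Take $\lfloor m/m_0\rfloor$ horizontal translates of the family, so far apart that these owners do not change. The envelope has at least $Mm/(2m_0)=2^{k-2}m$ pieces. □

This gives the order of growth in the problem of [7], up to the constant in the exponent.

**Corollary 4.3.** *Let $V$ be the solution space of a real linear homogeneous equation of order $s+1\ge5$ with constant coefficients and real characteristic roots, for example the polynomials of degree at most $s$. Then, for $m\ge3$,*

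$$m\,2^{\alpha(m)-5}\le\max_{F\subset V,\ |F|\le m}e(F,\mathbb R)\le m\,2^{c(s)\alpha(m)}.$$

*If $s\ge6$, this maximum is $o(\lambda_s(m))$.*

*Proof.* The upper bound follows from Example 2.1 and Theorem 3.1, and the last assertion from (1.2). For $0\le i\le4$, choose $\varphi_i\in V$ with $\varphi_i(t)=t^i+O(t^5)$ at $0$. As $\varepsilon\to0$,

$$\sum_{i=0}^4a_i\varepsilon^{-i}\varphi_i(\varepsilon t)\longrightarrow\sum_{i=0}^4a_it^i\quad\text{locally uniformly.}\tag{4.1}$$

A sample is defined by finitely many strict inequalities. So Proposition 4.2 gives the lower bound. □

We now return to (1.1). Let $\omega$ be the largest imaginary part of an eigenvalue of $A$. No normality or controllability is assumed.

**Theorem 4.4.** *For every $n$ there is a constant $c'(n)$ with the following property. Let $\mathbb U\subset\mathbb R^n$ be a union of polytopes with at most $m$ vertices in all, where $m\ge3$. If $\mathcal T(x)<\infty$, then*

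$$T_N(x)=\mathcal T(x)\qquad\text{for all }N\ge(1+\omega\mathcal T(x))\,m\,2^{c'(n)\alpha(m)}.$$

*Proof.* Put $N_0=\lfloor m2^{c(n)\alpha(m)}\rfloor$ and $N_1=(n+1)(n^2+1)N_0$. We first show that, if $\omega T<\pi$, every trajectory of duration $T$ has the same endpoint as a zigzag of duration $T$ with at most $N_1$ legs and the same initial point.

Let $\chi$ be the characteristic polynomial of $A$. Let $V_0$ be the kernel of $\chi(-d/dt)$, and let $V\supset V_0$ be the kernel of $(d/dt)\chi(-d/dt)$. The entries of $e^{-tA}$ lie in $V_0$. By Example 2.1, $V$ is a Chebyshev space of dimension $n+1$ on $[0,T]$.

The endpoint of a trajectory is determined by $z=\int_0^Te^{-tA}u(t)\,dt$. Let $Z$ be the set of these vectors for measurable controls in $\operatorname{co}U$. Let $Z_0$ be the compact subset given by zigzags with at most $N_0$ legs. For every $p\in\mathbb R^n$,

$$\min_{z\in Z}\langle p,z\rangle=\int_0^T\min_{u\in U}\langle p,e^{-tA}u\rangle\,dt.$$

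By Theorem 3.1, this minimum is attained in $Z_0$. Hence $Z\subset\operatorname{co}Z_0$. By Carathéodory's theorem, each $z\in Z$ is a convex combination $\sum_{i=0}^n\theta_iz_i$ with $z_i\in Z_0$. The corresponding controls $u_0,\dots,u_n$ are all constant on each of at most $(n+1)N_0$ intervals.

Let $S\subset[0,T]$ be measurable and let $\theta\in[0,1]$. We claim that there is a nonzero $\psi\in V$ such that

$$\int_{S\cap\{\psi>0\}}\varphi=\theta\int_S\varphi\qquad\text{for all }\varphi\in V_0.\tag{4.2}$$

Indeed, the functionals $\varphi\mapsto\int_Sw\varphi$, $0\le w\le1$, form a compact convex subset of $V^*$. Start from $w\equiv\theta$ and move, in a direction annihilating $V_0$, to a boundary point. There $w$ maximizes $\int_Sw\psi$ for some nonzero $\psi\in V$. So $w$ is almost everywhere the indicator of $\{\psi>0\}$, which proves (4.2).

Each such $\psi$ has at most $n$ zeros. Using (4.2) $n$ times, we split each interval $S$ of constancy, with at most $n^2$ cuts, into sets $S_0,\dots,S_n$ such that

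$$\int_{S_i}e^{-tA}dt=\theta_i\int_Se^{-tA}dt.$$

The control equal to $u_i$ on $S_i$ produces $z$ and has at most $N_1$ legs. This proves the first assertion.

Now let $j=\lfloor1+\omega\mathcal T(x)\rfloor$. Take a trajectory reaching $\Omega$ at a time $T$ so close to $\mathcal T(x)$ that $\omega T/j<\pi$. Apply the first assertion on each of $j$ equal parts of $[0,T]$. This gives $T_{jN_1}(x)\le T$, and hence $T_{jN_1}(x)=\mathcal T(x)$. Since $\alpha(m)\ge1$, the factor $(n+1)(n^2+1)$ can be absorbed into $2^{c'(n)\alpha(m)}$. □

**Theorem 4.5.** *Assume that the minimal polynomial of $A$ has degree at least five. Let $m\ge2n+3$, $\tau>0$ and $\Omega=\{0\}$. Then there are a set $\mathbb U=U$ of at most $m$ points, with $0$ in the interior of $\operatorname{co}U$, and a point $x$ with $\mathcal T(x)\le\tau$, such that*

$$T_N(x)>\mathcal T(x)\qquad\text{for all }N<m\,2^{\alpha(m)-7}.$$

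*Proof.* Choose $p$ such that $p,A^\top p,\dots,(A^\top)^4p$ are linearly independent, and put $\varphi_u(t)=\langle p,e^{-tA}u\rangle$. For each $0\le i\le4$ there is then a vector $u$ with $\varphi_u(t)=t^i+O(t^5)$.

Let $P_i$ be the quartics given by Proposition 4.2 for $\lceil m/2\rceil$. Since $\alpha(\lceil m/2\rceil)\ge\alpha(m)-1$, they have a sample of length at least $m2^{\alpha(m)-7}$. After an affine change of variable and the subtraction of a constant, the sample lies in $(0,1)$ and $P_i\le-1$ on $[0,1]$.

By (4.1), for a small $\varepsilon\le\tau$ there are vectors $u_i$ such that the functions $\varphi_{u_i}(\varepsilon t)$ are distinct, have the same sample, and are less than $-1/2$ on $[0,1]$. Let $U$ consist of the $u_i$ and the $n+1$ vertices of a simplex with $0$ in its interior. We take the simplex so small that $|\varphi_u|<1/2$ on $[0,\varepsilon]$ for each of its vertices $u$.

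On $[0,\varepsilon]$ the function $\psi=\min_{u\in U}\varphi_u$ is negative. By analyticity, it has a unique minimizer $u^*(t)$ for all but finitely many $t$. The control $u^*$ steers

$$x=-\int_0^\varepsilon e^{-tA}u^*(t)\,dt$$

to $0$ in time $\varepsilon$. If a control $u$ steers $x$ to $0$ in time $T\le\varepsilon$, then

$$\int_0^\varepsilon\psi=-\langle p,x\rangle=\int_0^T\varphi_{u(t)}(t)\,dt\ge\int_0^T\psi.$$

This forces $T=\varepsilon$ and $u=u^*$ almost everywhere. Thus $\mathcal T(x)=\varepsilon$, and the only optimal control has at least $m2^{\alpha(m)-7}$ legs. By compactness, the infimum defining $T_N(x)$ is attained whenever it is finite. The conclusion follows. □

## 5. Conclusion

For constant dynamics, each convex set of a collection is used once. For a linear system and a collection of polytopes with $m$ vertices, $m2^{O(\alpha(m))}$ legs suffice on a bounded horizon, and on every horizon if the spectrum is real. This is optimal up to the constant in the exponent when the minimal polynomial has degree at least five. The reason is a bound for envelopes that holds in every Chebyshev space. It shows that no such space of dimension $s+1\ge7$ attains the growth of Davenport–Schinzel sequences of order $s$.

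Two questions remain open here. Our constant $c(s)$ comes from Ramsey's theorem and is very large, and we do not know whether the true growth is $m2^{(1+o(1))\alpha(m)}$ for every $s\ge6$. Also, Proposition 3.4 uses the linear structure of $V$. We do not know whether Theorem 3.1 extends to nonlinear families such as rational or algebraic functions of bounded degree.
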